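\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dv}{\mathop{\mathrm{div}}\nolimits}
\title{\bf Sharp Stability of the Finite Dimensional Reduction for Stochastic Recursive Optimal Control with Mixed Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The finite dimensional HJB equation of a stochastic recursive control problem with mixed delay contains the pointwise delay as a parameter, and its solution is usually assumed not to depend on this parameter. We ask what the solution says about the true value function when the dependence has a small size $\Lambda$ in a weighted supremum norm. For Lipschitz data, a compact control domain and a $\frac12$-H\"older initial path, the two functions differ by $O(\Lambda^{1/3})$. The bound improves to $O(\Lambda^{1/2})$ if there is no noise and the initial path is Lipschitz, and to $O(\Lambda^{2/3})$ if the diffusion coefficient is a constant invertible matrix and the initial path is constant. Scalar time-independent examples show that all three exponents are optimal. Conversely, up to a constant, $\Lambda$ is a lower bound for the weighted distance from the value function to the functions of time, the current state and the moving average.

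\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic recursive optimal control, mixed delay, finite dimensional reduction, HJB equation, stability, regularization by noise

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 49L20

\section{Introduction}

Many controlled systems in finance and engineering react to their own past. In a system with mixed delay, the coefficients depend on the current state $X(t)$ and on
\begin{equation}\label{delay}
X_1(t):=\int_{-\delta}^0e^{\lambda\tau}X(t+\tau)d\tau,\qquad X_2(t):=X(t-\delta).
\end{equation}
The value function $V(s,\varphi)$ then depends on a whole initial path $\varphi$. The dynamic programming principle remains valid, also for recursive costs (Chen and Wu \cite{CW}, Wen et al. \cite{WWZ}), but it leads to an HJB equation in infinite dimensions.

There are three main ways to deal with this difficulty. The first is to study the infinite dimensional equation itself; see de Feo et al. \cite{FFS} and the references there. The second is to approximate the problem by problems of growing dimension. Fischer and Nappo \cite{FN} obtained rates for time discretization. Federico and Tankov \cite{FT} treated distributed delays, giving exact Markovian representations for exponential-polynomial kernels and error bounds for Laguerre approximations of other kernels.

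The third way is to look for problems in which $V$ depends on $\varphi$ only through $x=\varphi(0)$ and $x_1=\int_{-\delta}^0e^{\lambda\tau}\varphi(\tau)d\tau$. It was developed by Elsanosi et al. \cite{EOS}, Larssen and Risebro \cite{LR}, Bauer and Rieder \cite{BR}, and for recursive costs by Shi et al. \cite{SXZ}. It produces an HJB equation in $(t,x,x_1)$ in which the pointwise delay $x_2$ survives as a parameter. Exact identities between the coefficients are then imposed so that one function solves the equation for all $x_2$. Meng and Shi \cite{MS} studied this equation in the viscosity sense. In their Remark 3.2 they observe that its solution cannot be expected to be independent of $x_2$, and they take the independence as a standing assumption.

However, the equation can be solved for each frozen value $x_2=c$ without any such identity. This gives a function $v(t,x,x_1,c)$, and the number
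\begin{equation}\label{Lambda}
\Lambda:=\sup_{t,x,x_1,c}\frac{|v(t,x,x_1,c)-v(t,x,x_1,0)|}{1+|(x,x_1,c)|}
\end{equation}
is determined by finite dimensional equations alone. The assumption of \cite{MS} is $\Lambda=0$. \emph{If $\Lambda$ is only small, is $v$ close to the true value function, and how close?} We know of no earlier work on this question. It is not settled by perturbing the coefficients. Indeed, the error made by inserting $v(\cdot,\cdot,\cdot,0)$ into the equation with parameter $c$ involves derivatives of $v$, whereas (\ref{Lambda}) involves none.

In this paper we answer the question for Lipschitz data and a compact control domain, in any dimension. The bounds on $|V(s,\varphi)-v(s,x,x_1,0)|$ are as follows, with constants that depend on the size of $\varphi$ in the stated class.
\begin{center}
\begin{tabular}{llll}
\hline
Diffusion coefficient & Initial path & Error & Result\\
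\hline
general, possibly controlled & $\frac12$-H\"older & $C\Lambda^{1/3}$ & Theorem \ref{thm-upper}\\
zero & Lipschitz & $C\Lambda^{1/2}$ & Theorem \ref{thm-upper}\\
constant and invertible & constant & $C\Lambda^{2/3}$ & Theorem \ref{thm-add}\\
\hline
\end{tabular}
\end{center}
The last bound also holds in mean square along every trajectory issued from a constant path. By Theorem \ref{thm-sharp}, none of the exponents can be increased. Thus nondegenerate additive noise makes the reduction more stable than it is for deterministic systems, while controlled noise can make it less stable, even under uniform ellipticity. We also prove a converse (Theorem \ref{thm-lower}). In a suitable weighted norm, no function of $(t,x,x_1)$ is closer to $V$ than $\Lambda/C$, and $v(\cdot,\cdot,\cdot,0)$ is the best such function up to a constant factor. The limiting case $\Lambda=0$ gives a nonsmooth form of the criterion underlying \cite{LR,SXZ}.

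The first two bounds come from holding the delayed state fixed between sampling times, a device familiar from discretization \cite{FN}. The third needs cancellations. For it we prove a version, for Brownian motion observed together with its own past, of the basic estimate of Davie \cite{Davie}. We follow the time reversal argument of F\"ollmer et al. \cite{FPS}, which Shaposhnikov \cite{Sha} applied to Davie's estimate, and combine it with an enlargement of filtration.

Section 2 collects the probabilistic tools, and Section 3 formulates the delayed and the frozen problems. The general estimate and its converse are proved in Section 4. Section 5 treats additive noise, Section 6 contains the examples, and Section 7 indicates what remains open.

\section{Preliminary Results}

Fix $T,\delta>0$ and $\lambda\in\R$, and put $\kappa:=e^{-\lambda\delta}$. Let $W$ be the $d$-dimensional Brownian motion on the Wiener space $(\Omega,\mathcal F,\mathbb P)$, and let $\{\mathcal F^s_t\}_{t\ge s}$ be the augmented filtration of $W(\cdot)-W(s)$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. We write
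\[
\xi=(x,x_1)\in\R^{2n},\qquad \zeta=(\xi,c)\in\R^{3n},\qquad \rho=\rho(\zeta):=1+|\zeta|.
\]
Constants $C$ depend only on $n,d,T,\delta,\lambda$ and the Lipschitz constant $L$ below. Further dependence is shown by subscripts.

Let $\mathbb D$ be the space of c\`adl\`ag paths $\varphi:[-\delta,0]\to\R^n$, and let $X_t:=X(t+\cdot)|_{[-\delta,0]}$ denote the segment of a process $X$. For $\varphi\in\mathbb D$ and an integer $m\ge1$, put $\tau_j:=-\delta+j\delta/m$. Let $\varphi^m$ equal $\varphi(\tau_j)$ on $[\tau_j,\tau_{j+1})$ for $0\le j<m$, and $\varphi(0)$ at $0$. Define
\[
\pi\varphi:=\Big(\varphi(0),\int_{-\delta}^0e^{\lambda\tau}\varphi(\tau)d\tau\Big),\qquad
\omega_m(\varphi):=\|\varphi-\varphi^m\|_{L^2(-\delta,0)},
\]
\[
\|\varphi\|_*:=\|\varphi\|_\infty+\sup_{m\in\{1,2,4,8,\dots\}}m^{1/2}\omega_m(\varphi).
\]
We have $\omega_m(\varphi)\to0$ for every $\varphi\in\mathbb D$, and $\omega_m(\varphi)\le C\,\mathrm{Lip}(\varphi)/m$. The norm $\|\cdot\|_*$ is dominated by a multiple of the $\frac12$-H\"older norm.

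We use the following facts on backward stochastic differential equations (BSDEs); see \cite{EPQ}.

\begin{mylem}\label{lem-bsde}
For $i=1,2$, let $g_i(r,y,z)$ be progressively measurable and $L$-Lipschitz in $(y,z)$, with $g_i(\cdot,0,0)$ square integrable. Let $\chi_i\in L^2(\mathcal F^s_t)$. Then the scalar BSDE $-dY^i=g_i(r,Y^i,Z^i)dr-Z^i\cdot dW$, $Y^i(t)=\chi_i$, has a unique square integrable solution on $[s,t]$, and
\[
\E\sup_{s\le r\le t}|Y^1-Y^2|^2\le C\,\E\Big[|\chi_1-\chi_2|^2+\int_s^t|g_1-g_2|^2(r,Y^2,Z^2)dr\Big].
\]
If $\chi_1\le\chi_2$ and $g_1\le g_2$, then $Y^1\le Y^2$.
\end{mylem}

Unlike the $\frac12$-H\"older norm, $\|\cdot\|_*$ is finite on segments of stochastic integrals.

\begin{mylem}\label{lem-seg}
Let $M(r):=\int_s^{r\vee s}\Sigma\,dW$, where $|\Sigma(\cdot)|\le S$ for a random variable $S$. Then $\E\|M_t\|_*^2\le C\|S\|_4^2$ for $t\in[s,T]$.
\end{mylem}
\begin{proof}
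Doob's inequality handles the supremum norm. Put $r_j:=t+\tau_j$, and $\tilde M(r):=M(r)-M(r_j)$ on $[r_j,r_{j+1})$. It\^o's formula for $(r_{j+1}-r)|\tilde M(r)|^2$ gives
\[
m\,\omega_m(M_t)^2\le\delta^2S^2+N_m,\qquad N_m:=2\sum_j\int_{r_j}^{r_{j+1}}m(r_{j+1}-r)\tilde M(r)\cdot dM(r).
\]
Since $m(r_{j+1}-r)\le\delta$ and $\|\tilde M(r)\|_4\le Cm^{-1/2}\|S\|_4$, we have $\E N_m^2\le C\|S\|_4^4/m$. Hence the sum of $\E|N_m|$ over $m=1,2,4,\dots$ is at most $C\|S\|_4^2$.
\end{proof}

The next lemma is the delayed version of Davie's estimate. Note that $X_2(r)$ is already known at time $r-\delta$, so $X_2$ is not a semimartingale in the original filtration.

\begin{mylem}\label{lem-davie}
Let $X(r)=x+B(r)$ for $r\ge s$, where $|x|\le R$ and $B$ is an $n$-dimensional Brownian motion with $B(s)=0$. Let $s+\delta\le a<a'\le(a+\delta/2)\wedge T$, and put $\zeta(r):=(X(r),X_1(r),X_2(r))$ on $[a,a']$, with $X_1,X_2$ as in (\ref{delay}). Let $2\le q<\infty$.

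(i) There is a filtration on $[a,a']$ to which $\zeta(\cdot)$ is adapted and in which
\[
dX=dB^1,\qquad dX_2=dB^2+\mu(r)dr,\qquad \sup_r\|\mu(r)\|_q\le C_q,
\]
where $(B^1,B^2)$ is a $2n$-dimensional Brownian motion.

(ii) If $F:[a,a']\times\R^{3n}\to\R^n$ and $D_cF$ are continuous and $|F|\le\rho^2$, then
\[
\Big\|\int_a^{a'}\dv_cF(r,\zeta(r))dr\Big\|_q\le C_{q,R}.
\]
\end{mylem}
\begin{proof}
(i) The coordinates are independent, so we may take $n=1$. Put
\[
g(r):=\Big(1,\int_0^{a-r}e^{-\lambda\tau}d\tau\Big)^\top,\qquad N(r):=\int_r^ag\,dB,\qquad Q(r):=\int_r^agg^\top d\tau.
\]
The vector $(X(a),X_1(a))^\top$ is the sum of $N(a-\delta)$ and a linear function of $X(a-\delta)$. For $r\in[a-\delta,a-\delta/2]$ we have $Q(r)\ge Q(a-\delta/2)$, which is a positive definite matrix depending only on $\delta,\lambda$.

Given $\mathcal F^B_r$, the vector $N(a-\delta)$ is Gaussian with mean $\int_{a-\delta}^rg\,dB$ and covariance $Q(r)$. The initial enlargement formula \cite{Jacod}, applied to this conditional density, states that
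\[
B(r)-B(a-\delta)-\int_{a-\delta}^rg(\tau)^\top Q(\tau)^{-1}N(\tau)d\tau,\qquad r\in[a-\delta,a-\delta/2],
\]
is a Brownian motion for $\mathcal F_r^B\vee\sigma(N(a-\delta))$. The integrand is centered Gaussian with bounded variance. For $r\in[a,a']$ take the filtration
\[
\mathcal F^B_{r-\delta}\vee\sigma(N(a-\delta))\vee\sigma\big(B(\tau)-B(a):a\le\tau\le r\big).
\]
The increments of $B$ after $a$ are independent of $\mathcal F^B_a$, which gives the decomposition. The processes $X,X_2$ are adapted. So is $X_1$, because $X_1(a)$ is known at time $a$ and $X_1'=X-\lambda X_1-\kappa X_2$.

(ii) By mollification and Fatou's lemma we may assume that $F$ is smooth. Let $(r_j)$ be a partition of $[a,a']$, and put $F_j:=F(r_j,\zeta(r_j))$ and $I_j:=X_2(r_{j+1})-X_2(r_j)$. By (i), the integral to be estimated is the quadratic covariation of $F(\cdot,\zeta(\cdot))$ and $X_2$. It is therefore the limit in probability of
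\[
\sum_jF_{j+1}\cdot I_j-\sum_jF_j\cdot I_j
\]
as the mesh tends to zero. The second sum tends to $\int F\cdot(dB^2+\mu\,dr)$, whose $L^q$ norm is at most $C_{q,R}$.

For the first sum, run $r$ from $a'$ down to $a$ with the filtration $\sigma(B(\tau):\tau\ge r-\delta)$. All three components of $\zeta(r)$ are adapted to it. In this filtration $X_2$ is a Brownian bridge, that is, a Brownian motion plus a drift of modulus $|B(r-\delta)|/(r-\delta-s)$. The $L^{2q}$ norm of this drift is $C_q(r-\delta-s)^{-1/2}$, which is integrable. Up to sign, the first sum tends to the It\^o integral of $F$ against the reversed process. The Burkholder-Davis-Gundy and H\"older inequalities bound its $L^q$ norm by $C_{q,R}$.
\end{proof}

\section{Problem Statement and the Frozen HJB Equation}

Let $U$ be a compact metric space, and let $\mathcal U[s,T]$ be the set of $U$-valued $\{\mathcal F_t^s\}$-progressively measurable processes. The data are $b(t,\zeta,u)\in\R^n$, $\sigma(t,\zeta,u)\in\R^{n\times d}$, $f(t,\zeta,y,z,u)\in\R$ and $\Phi(\xi)\in\R$. The following assumption is in force throughout.

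\vspace{1mm}
\textbf{(H1)} The functions $b,\sigma,f,\Phi$ are continuous, $L$-Lipschitz in $(\zeta,y,z)$, and bounded by $L$ at $(\zeta,y,z)=0$.
\vspace{1mm}

We first replace the pointwise delay by an arbitrary square integrable progressively measurable input $\eta(\cdot)$. For $u(\cdot)\in\mathcal U[s,T]$ and $\xi(s)\in\R^{2n}$, let $\xi(\cdot)=(X(\cdot),X_1(\cdot))$ and $(Y(\cdot),Z(\cdot))$ solve
\begin{equation}\label{sys}\left\{\begin{aligned}
dX(t)&=b(t,\xi(t),\eta(t),u(t))dt+\sigma(t,\xi(t),\eta(t),u(t))dW(t),\\
dX_1(t)&=[X(t)-\lambda X_1(t)-\kappa\eta(t)]dt,\\
-dY(t)&=f(t,\xi(t),\eta(t),Y(t),Z(t),u(t))dt-Z(t)\cdot dW(t),\\
Y(T)&=\Phi(\xi(T)).
\end{aligned}\right.\end{equation}
We write $\zeta(t):=(\xi(t),\eta(t))$.

The \emph{delayed system} started from $(s,\varphi)\in[0,T]\times\mathbb D$ is (\ref{sys}) with $X_s=\varphi$, $\xi(s)=\pi\varphi$ and $\eta(t)=X(t-\delta)$. In this case $X_1$ is the moving average in (\ref{delay}).

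\vspace{1mm}
\textbf{Problem (P).} Minimize $J(s,\varphi;u(\cdot)):=Y(s)$ over $\mathcal U[s,T]$ for the delayed system. The infimum is denoted by $V(s,\varphi)$.
\vspace{1mm}

The \emph{frozen system} started from $(s,\xi,c)$ is (\ref{sys}) with $\xi(s)=\xi$ and $\eta\equiv c$.

\vspace{1mm}
\textbf{Problem (F).} Minimize $Y(s)$ over $\mathcal U[s,T]$ for the frozen system. The infimum is denoted by $v(s,\xi,c)$.
\vspace{1mm}

Problem (F) has no delay. By \cite{Peng,BL}, for each $c$ its value is the unique continuous viscosity solution with polynomial growth of
\begin{equation}\label{hjb}\left\{\begin{aligned}
&v_t+(x-\lambda x_1-\kappa c)\cdot D_{x_1}v+\min_{u\in U}\Big\{\tfrac12\mathrm{tr}\big[\sigma\sigma^\top D_x^2v\big]+b\cdot D_xv+f(t,\zeta,v,\sigma^\top D_xv,u)\Big\}=0,\\
&v(T,\xi,c)=\Phi(\xi).
\end{aligned}\right.\end{equation}
We define $\Lambda$ by (\ref{Lambda}).

\vspace{1mm}
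\noindent\textbf{Remark 3.1.} The cost in \cite{SXZ,MS} is $-Y(s)$. After changing the signs of $Y$ and $Z$, equation (\ref{hjb}) is their generalized HJB equation with $x_2=c$. We use the strong formulation and a compact control domain, and we assume neither convexity nor differentiability.
\vspace{1mm}

Let $\G_{t,t'}[\chi]$ be the value at time $t$ of the solution to the BSDE in (\ref{sys}) with terminal value $\chi$ at time $t'$. By Lemma \ref{lem-bsde}, these operators are monotone, satisfy $\G_{s,t}\circ\G_{t,t'}=\G_{s,t'}$, and are Lipschitz in $L^2$ uniformly in the times. The Burkholder-Davis-Gundy and Gronwall inequalities give the usual estimates below.

\begin{mylem}\label{lem-est}
(i) For $q\ge2$ and every control, $\|\sup_t\rho(\zeta(t))\|_q$ is at most $C_q(1+\|\varphi\|_\infty)$ for the delayed system, and at most $C_q\rho(\xi,c)$ for the frozen system.

(ii) For two systems (\ref{sys}) with the same control, the second marked by bars, put $S^2:=|\xi(s)-\bar\xi(s)|^2+\E\int_s^T|\eta-\bar\eta|^2dt$. Then
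\[
\big\|\sup_t|\xi(t)-\bar\xi(t)|\big\|_2+|Y(s)-\bar Y(s)|\le CS.
\]
For two delayed systems with the same control, $S\le C(|\varphi(0)-\bar\varphi(0)|+\|\varphi-\bar\varphi\|_{L^2})$.
\end{mylem}

In particular, $v(t,\cdot)$ is Lipschitz, $\Lambda\le C$, and $V(t,\cdot)$ is Lipschitz for the norm $|\varphi(0)|+\|\varphi\|_{L^2}$. We need the dynamic programming principle \cite{Peng,BL,CW,WWZ} in the following form.

\begin{mylem}\label{lem-dpp}
Let $s\le t\le t'\le T$ and $\varepsilon>0$.

(i) For the delayed system, $Y(t)\ge V(t,X_t)$ a.s., and every control can be modified on $[t,T]$ so that $Y(t)\le V(t,X_t)+\varepsilon$. Hence $V(s,\varphi)=\inf_u\G_{s,t}[V(t,X_t)]$.

(ii) Suppose that on $[t,t')$ the input equals a fixed $c\in L^2(\mathcal F_t^s)$. Then
\[
\G_{t,t'}[v(t',\xi(t'),c)]\ge v(t,\xi(t),c)\quad a.s.,
\]
and the control can be chosen on $[t,t')$ so that the two sides differ by at most $\varepsilon$.
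\end{mylem}
\begin{proof}
We recall the argument, since our initial paths may jump. Conditionally on $\mathcal F_t^s$, the restriction of a control to $[t,T]$ belongs to $\mathcal U[t,T]$. By uniqueness for (\ref{sys}), $Y(t)$ is the cost of this restriction at the current state, so it dominates the value.

The cost is Lipschitz in the state, uniformly in the control, and $\mathbb D$ is separable for the norm $|\varphi(0)|+\|\varphi\|_{L^2}$. Pasting nearly optimal controls over a fine countable partition of the state space therefore gives the opposite inequality up to $\varepsilon$. Both facts hold also for the frozen system, whose state is $(\xi,c)$. Applying them at the two ends of a time interval, and using the properties of $\G$, gives the remaining assertions.
\end{proof}

\section{Connection between the Frozen Solution and the Value Function}

In this section the diffusion coefficient may be degenerate and may depend on the control and on both delays.

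\begin{mythm}\label{thm-upper}
Let \textbf{(H1)} hold. For all $(s,\varphi)\in[0,T]\times\mathbb D$ and all integers $m\ge1$,
\begin{equation}\label{upper-m}
|V(s,\varphi)-v(s,\pi\varphi,0)|\le C(1+\|\varphi\|_\infty)\big(m\Lambda+m^{-1/2}\big)+C\omega_m(\varphi).
\end{equation}
If $\|\varphi\|_*<\infty$, then
\begin{equation}\label{upper-13}
|V(s,\varphi)-v(s,\pi\varphi,0)|\le C(1+\|\varphi\|_*)\Lambda^{1/3}.
\end{equation}
If $\sigma\equiv0$ and $\varphi$ is Lipschitz, then
\begin{equation}\label{upper-12}
|V(s,\varphi)-v(s,\pi\varphi,0)|\le C\big(1+\|\varphi\|_\infty+\mathrm{Lip}(\varphi)\big)\Lambda^{1/2}.
\end{equation}
\end{mythm}

\begin{proof}
$Step\ 1$. Sampling the delayed state.

Put $t_i:=(s+i\delta/m)\wedge T$, and let $N\le Cm$ be the first index with $t_N=T$. Given a control, let $X$ be the state of the delayed system and put $c_i:=X(t_i-\delta)$. Mark by bars the system (\ref{sys}) with the same control, the initial value $\pi\varphi$, and the input $\bar\eta:=c_i$ on $[t_i,t_{i+1})$.

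The part of $\E\int_s^T|X_2-\bar\eta|^2dt$ before time $s+\delta$ is at most $\omega_m(\varphi)^2$. After that time the integrand is the square of an increment of $X$ over a time at most $\delta/m$. Thus Lemma \ref{lem-est} yields
\begin{equation}\label{sample}
|J(s,\varphi;u(\cdot))-\bar Y(s)|\le C\omega_m(\varphi)+C(1+\|\varphi\|_\infty)m^{-1/2}.
\end{equation}
If $\sigma\equiv0$, the factor $m^{-1/2}$ becomes $m^{-1}$. The same lemma bounds the $L^2$ norms of $c_i$ and $\bar\xi(t_i)$ by $C(1+\|\varphi\|_\infty)$.

$Step\ 2$. Switching between frozen problems.

Define the numbers
\[
A_i:=\bar\G_{s,t_i}[v(t_i,\bar\xi(t_i),0)],\quad
A_i':=\bar\G_{s,t_i}[v(t_i,\bar\xi(t_i),c_i)],\quad
A_i'':=\bar\G_{s,t_{i+1}}[v(t_{i+1},\bar\xi(t_{i+1}),c_i)].
\]
Then $A_0=v(s,\pi\varphi,0)$ and $A_N=\bar Y(s)$. By (\ref{Lambda}) and Lemma \ref{lem-bsde},
\[
|A_i-A_i'|+|A_{i+1}-A_i''|\le C(1+\|\varphi\|_\infty)\Lambda,
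\]
with $C$ independent of $i$ and $m$. Lemma \ref{lem-dpp}(ii) and monotonicity give $A_i''\ge A_i'$. Summing over $i$, we obtain for every control
\begin{equation}\label{switch1}
\bar Y(s)\ge v(s,\pi\varphi,0)-C(1+\|\varphi\|_\infty)m\Lambda.
\end{equation}

Next we build a control interval by interval. Once it is fixed on $[s,t_i)$, the variables $c_i$ and $\bar\xi(t_i)$ are determined. By Lemma \ref{lem-dpp}(ii) we can continue it on $[t_i,t_{i+1})$ so that $A_i''\le A_i'+\varepsilon/N$. For this control,
\begin{equation}\label{switch2}
\bar Y(s)\le v(s,\pi\varphi,0)+C(1+\|\varphi\|_\infty)m\Lambda+\varepsilon.
\end{equation}
Since $\varepsilon>0$ is arbitrary, (\ref{sample})--(\ref{switch2}) prove (\ref{upper-m}).

$Step\ 3$. Choice of $m$.

If $0<\Lambda\le1$, take a power of two $m\in[\Lambda^{-2/3},2\Lambda^{-2/3}]$ to get (\ref{upper-13}). When $\sigma\equiv0$, take $m\in[\Lambda^{-1/2},2\Lambda^{-1/2}]$ to get (\ref{upper-12}). If $\Lambda=0$, let $m\to\infty$. If $\Lambda>1$, take $m=1$ and use $\Lambda\le C$.
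\end{proof}

\noindent\textbf{Remark 4.1.} The control in Step 2 is assembled from nearly optimal controls of frozen problems only. Its cost exceeds $V(s,\varphi)$ by at most $\varepsilon$ plus twice the right-hand side of (\ref{upper-m}).
\vspace{1mm}

We turn to the converse. Let $\mathfrak d$ be the infimum of all $\varepsilon>0$ for which some function $g:[0,T]\times\R^{2n}\to\R$ satisfies
\begin{equation}\label{dist}
|V(t,\varphi)-g(t,\pi\varphi)|\le\varepsilon(1+\|\varphi\|_*)
\end{equation}
for all $t$ and all continuous $\varphi$ with $\|\varphi\|_*<\infty$. No regularity of $g$ is required.

\begin{mythm}\label{thm-lower}
Let \textbf{(H1)} hold. Then
\begin{equation}\label{two}
C^{-1}\Lambda\le\mathfrak d\le C\Lambda^{1/3},
\end{equation}
and $g=v(\cdot,\cdot,0)$ satisfies (\ref{dist}) with $\varepsilon=C\mathfrak d$. In particular, $V(t,\varphi)$ is a function of $(t,\pi\varphi)$ if and only if the solution to (\ref{hjb}) is independent of $c$.
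\end{mythm}

\begin{proof}
The upper bound is (\ref{upper-13}). Suppose that $g$ and $\varepsilon$ satisfy (\ref{dist}).

$Step\ 1$. Initial paths that freeze the delay.

For $\zeta=(x,x_1,c)$, let $\varphi_\zeta$ be the continuous piecewise linear path with nodes $-\delta,-\delta/2,-\delta/4,0$ that equals $c$ on $[-\delta,-\delta/2]$ and $x$ at $0$. Its value at $-\delta/4$ is chosen so that $\pi\varphi_\zeta=(x,x_1)$. The map $\zeta\mapsto\varphi_\zeta$ is linear, so $\|\varphi_\zeta\|_\infty+\mathrm{Lip}(\varphi_\zeta)\le C|\zeta|$.

The function $\bar g(t,\xi):=V(t,\varphi_{(\xi,0)})$ is Lipschitz in $\xi$ and equals $\Phi$ at $t=T$. It differs from $g$ by at most $C\varepsilon(1+|\xi|)$, so it satisfies (\ref{dist}) with $C\varepsilon$ in place of $\varepsilon$.

Let $t\le t'\le(t+\delta/2)\wedge T$. On $[t,t']$, the delayed system started from $(t,\varphi_\zeta)$ has the same forward components and the same generator as the frozen system started from $(t,\zeta)$. Its segment $X_{t'}$ is the sum of a Lipschitz path and a segment of a stochastic integral. Lemmas \ref{lem-seg} and \ref{lem-est} give $\E\|X_{t'}\|_*^2\le C\rho(\zeta)^2$, uniformly in the control. We may therefore replace $V$ by $\bar g$ on both sides of the identity in Lemma \ref{lem-dpp}(i), and obtain for the frozen system
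\begin{equation}\label{approxdpp}
\big|\bar g(t,\xi)-\inf_u\G_{t,t'}[\bar g(t',\xi(t'))]\big|\le C\varepsilon\rho(\zeta).
\end{equation}

$Step\ 2$. Backward induction.

Put $S(t):=\sup_\zeta|v(t,\zeta)-\bar g(t,\xi)|/\rho(\zeta)$, so that $S(T)=0$. Comparing (\ref{approxdpp}) with Lemma \ref{lem-dpp}(ii) gives $S(t)\le C(S(t')+\varepsilon)$. At most $2T/\delta+1$ such steps are needed, whence $S\le C\varepsilon$ on $[0,T]$. It follows that $\Lambda\le C\varepsilon$, and that $v(\cdot,\cdot,0)$ satisfies (\ref{dist}) with $C\varepsilon$. Now let $\varepsilon\downarrow\mathfrak d$.

Finally, if $V$ is a function of $(t,\pi\varphi)$, then $\mathfrak d=0$ and so $\Lambda=0$. If $\Lambda=0$, letting $m\to\infty$ in (\ref{upper-m}) gives $V(t,\varphi)=v(t,\pi\varphi,0)$ for every $\varphi\in\mathbb D$.
\end{proof}

\section{Improved Estimate under Additive Noise}

We now add the following assumption, and allow all constants to depend on $\sigma$.

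\vspace{1mm}
\textbf{(H2)} $d=n$, and $\sigma$ is a constant invertible matrix.
\vspace{1mm}

Replacing $X$ by $\sigma^{-1}X$ changes $L$, $\Lambda$ and the norms of $\varphi$ by bounded factors. In the proofs, and in Lemma \ref{lem-ver}, we therefore take $\sigma=I$. Equation (\ref{hjb}) becomes $\mathcal Lv+H(t,\zeta,v,D_xv)=0$, where
\[
\mathcal L:=\partial_t+\tfrac12\Delta_x+(x-\lambda x_1-\kappa c)\cdot D_{x_1},\qquad
H(t,\zeta,y,z):=\min_{u\in U}\{z\cdot b(t,\zeta,u)+f(t,\zeta,y,z,u)\}.
\]
By \textbf{(H1)}, $H$ is continuous, $|H(t,0,0,0)|\le C$, and
\begin{equation}\label{H}\begin{aligned}
|H(t,\zeta,y,z)-H(t,\zeta',y,z)|&\le C(1+|z|)|\zeta-\zeta'|,\\
|H(t,\zeta,y,z)-H(t,\zeta,y',z')|&\le C|y-y'|+C\rho(\zeta)|z-z'|.
\end{aligned}\end{equation}

We begin with a verification lemma in which only time integrals of the residual have to be small.

\begin{mylem}\label{lem-ver}
Let $\psi\in C^{1,2}([0,T]\times\R^{2n})$ have a bounded gradient in $\xi$, and put $\mathcal R(t,\zeta):=\mathcal L\psi+H(t,\zeta,\psi,D_x\psi)$. For the delayed system started from $(s,\varphi)$, set
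\[
\mathfrak a:=\sup_{u(\cdot)}\Big\{\big\|\psi(T,\xi(T))-\Phi(\xi(T))\big\|_2+\sup_{s\le t\le T}\Big\|\int_s^t\mathcal R(r,\zeta(r))dr\Big\|_2\Big\}.
\]
Then $\|V(t,X_t)-\psi(t,\xi(t))\|_2\le C\mathfrak a$ for every control and every $t\in[s,T]$. If $\mathfrak a$ is defined with the frozen system started from $(s,\xi,c)$, then $|v(s,\xi,c)-\psi(s,\xi)|\le C\mathfrak a$. The constant does not depend on $\psi$.
\end{mylem}
\begin{proof}
Fix $t$ and a control on $[s,t)$, and consider any continuation of it. For $r\in[t,T]$ put
\[
A(r):=\int_t^r\mathcal R(\tau,\zeta(\tau))d\tau,\qquad \tilde Y(r):=\psi(r,\xi(r))-A(r),\qquad \tilde Z(r):=D_x\psi(r,\xi(r)).
\]
Let $\beta(r):=\hat\beta(r,\zeta(r),u(r))$, where
\[
\hat\beta(r,\zeta,u):=D_x\psi\cdot b(r,\zeta,u)+f(r,\zeta,\psi,D_x\psi,u)-H(r,\zeta,\psi,D_x\psi)\ge0.
\]
It\^o's formula gives
\[
-d\tilde Y=\big[f(r,\zeta,\tilde Y+A,\tilde Z,u)-\beta\big]dr-\tilde Z\cdot dW.
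\]
Let $Y^\beta$ solve the BSDE with generator $f-\beta$ and terminal value $\Phi(\xi(T))$. Since $\|A(r)\|_2\le2\mathfrak a$, Lemma \ref{lem-bsde} yields
\begin{equation}\label{three}
\|Y^\beta(t)-\psi(t,\xi(t))\|_2\le C\mathfrak a,\qquad Y^\beta(t)\le Y(t),\qquad \|Y(t)-Y^\beta(t)\|_2^2\le C\,\E\int_t^T\beta^2dr.
\end{equation}
Choosing the nearly optimal continuations of Lemma \ref{lem-dpp}(i), we get $\|(\psi(t,\xi(t))-V(t,X_t))^+\|_2\le C\mathfrak a$.

For the other sign, note that $\hat\beta$ is continuous, has linear growth in $\zeta$, and has minimum zero over $U$. Let $\hat u(r,\zeta)$ be a Borel minimizer. On a partition $(r_j)$ of $[t,T]$, use the control $\hat u(r_j,\zeta(r_j))$ on $[r_j,r_{j+1})$. As the mesh tends to zero, $\zeta(r)-\zeta(r_j)\to0$ in $dr\otimes d\mathbb P$-measure. Uniform continuity of $\hat\beta$ on bounded sets and the fourth moment bounds imply $\E\int_t^T\beta^2dr\to0$. Since $V(t,X_t)\le Y(t)$, (\ref{three}) gives $\|(V(t,X_t)-\psi(t,\xi(t)))^+\|_2\le C\mathfrak a$. The same argument with $t=s$ applies to the frozen system.
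\end{proof}

\begin{mythm}\label{thm-add}
Let \textbf{(H1)} and \textbf{(H2)} hold, and let $\varphi\in\mathbb D$ satisfy $\|\varphi\|_\infty\le R$. For every control, every $t\in[s,T]$ and every integer $m\ge1$, the delayed system started from $(s,\varphi)$ satisfies
\begin{equation}\label{add}
\big\|V(t,X_t)-v(t,\pi X_t,0)\big\|_2\le C_R\big(\Lambda^{2/3}+m\Lambda+\omega_m(\varphi)\big).
\end{equation}
If $\varphi$ is constant, the left-hand side is at most $C_R\Lambda^{2/3}$. In particular, in that case
\[
|V(s,\varphi)-v(s,\pi\varphi,0)|\le C_R\Lambda^{2/3}.
\]
\end{mythm}

\begin{proof}
By Lemma \ref{lem-est}, replacing $\varphi$ by $\varphi^m$ changes the left-hand side of (\ref{add}) by at most $C\omega_m(\varphi)$. We therefore assume $\varphi=\varphi^m$.

$Step\ 1$. Smooth approximation of the frozen equation.

In $H$, replace $\zeta$ and $z$ by their projections on the balls of radius $k$, and then mollify in $(\zeta,y,z)$ at scale $1/k$. The resulting functions $H^k$ satisfy (\ref{H}) uniformly in $k$ and converge locally uniformly to $H$. Each of them has bounded derivatives of every positive order in $(\zeta,y,z)$. Let $\Phi^k$ be the mollification of $\Phi$ at the same scale.

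Let $\zeta_r$ be the linear diffusion
\[
dx=dW,\qquad dx_1=(x-\lambda x_1-\kappa c)dr,\qquad dc=0,
\]
and let $P_\tau$ be its semigroup. We apply the theorem of Pardoux and Peng \cite{PP} on BSDEs with smooth Lipschitz data, which allows degenerate diffusions. It gives $v^k\in C^{1,2}([0,T]\times\R^{3n})$ with
\begin{equation}\label{vk}
\mathcal Lv^k+H^k(t,\zeta,v^k,D_xv^k)=0,\qquad v^k(T,\zeta)=\Phi^k(\xi),
\end{equation}
such that $(v^k,D_xv^k)(r,\zeta_r)$ solves the BSDE with data $H^k,\Phi^k$.

For fixed $k$, the function $S(t):=\sup_\zeta|D_\zeta v^k(t,\zeta)|$ is bounded by Lemma \ref{lem-bsde}. Two copies of $\zeta_r$ started from $\zeta,\zeta'$ differ by a deterministic vector of size at most $C|\zeta-\zeta'|$. By (\ref{H}), the difference of the corresponding BSDE solutions solves a linear BSDE with source at most $C(1+S(r))|\zeta-\zeta'|$. Its $y$-coefficient is bounded by $C$. Its $z$-coefficient is bounded and is removed by Girsanov's theorem. Hence $S(t)\le C+C\int_t^TS(r)dr$. Gronwall's inequality, applied first to $S$ and then to $\sup_\zeta|v^k(t,\zeta)|/\rho$, gives
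\begin{equation}\label{lip}
|D_\zeta v^k|\le C,\qquad |v^k|\le C\rho,\qquad\mbox{uniformly in }k.
\end{equation}

On the set where $|y|\le C\rho$ and $|z|\le C$, we have $|H-H^k|\le C\rho$. Together with locally uniform convergence, this shows that on this set
\begin{equation}\label{Hk}
|H-H^k|\le o(1)\rho^2,\qquad k\to\infty.
\end{equation}
Lemma \ref{lem-ver} for the frozen system, with $\psi=v^k(\cdot,\cdot,c)$, now gives $|v^k-v|\le o(1)\rho^2$.

From now on put
\[
\psi(t,\xi):=v^k(t,\xi,0),\qquad w:=v^k-\psi,\qquad \theta:=T-t.
\]
There are numbers $0<\varepsilon=\varepsilon_k\le C$ with $\varepsilon_k\to\Lambda$ such that
\begin{equation}\label{w}
|w|\le\varepsilon\rho^2,\qquad w(T,\cdot)=0.
\end{equation}
No constant below depends on $k$.

$Step\ 2$. Second derivatives of $v^k$.

We use a Bismut-type formula for $P_\tau$ (compare \cite{GW}). For $0<\tau\le T$ let $\chi(r):=e^{-\lambda r}(1-r/\tau)(1-3r/\tau)$. Then
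\[
\chi(0)=1,\qquad \chi(\tau)=0,\qquad \int_0^\tau e^{\lambda r}\chi(r)dr=0,\qquad \int_0^\tau|\chi'|^2dr\le C/\tau.
\]
Adding a vector $a$ to the initial value of $x$, and $(\chi-1)a$ to $W$, leaves $\zeta_\tau$ unchanged. For continuous $F$ of polynomial growth, the Cameron-Martin formula therefore gives $D_xP_\tau F=-\E[F(\zeta_\tau)\int_0^\tau\chi'dW]$. Consequently
\begin{equation}\label{bismut}
|D_xP_\tau F|\le C\tau^{-1/2}(P_\tau F^2)^{1/2}.
\end{equation}
We also have $P_\tau\rho^j\le C_j\rho^j$. For $g\in C^{1,2}$ with bounded gradient and with $\mathcal Lg$ of polynomial growth, It\^o's formula gives
\begin{equation}\label{duhamel}
g(t)=P_\tau g(t+\tau)-\int_0^\tau P_r[\mathcal Lg(t+r)]dr.
\end{equation}

Take $g(t,\zeta):=v^k(t,\zeta+a)-v^k(t,\zeta)$, now with $a\in\R^{3n}$, $|a|\le1$. The first order coefficient of $\mathcal L$ is linear in $\zeta$, so (\ref{H}), (\ref{vk}) and (\ref{lip}) imply
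\[
|g|\le C|a|,\qquad |\mathcal Lg|\le C|a|+C\rho|D_xg|.
\]
The number $M:=\sup_{t,\zeta}\theta^{1/2}|D_xg|/\rho$ is finite. At a given point $(t,\zeta)$ with $t<T$, apply (\ref{bismut}) and (\ref{duhamel}) with the fixed number $\tau=\alpha\theta/\rho(\zeta)^2$, where $0<\alpha\le1/2$. This gives
\[
|D_xg(t,\zeta)|\le C|a|\tau^{-1/2}+C\tau^{1/2}\big(|a|+M\rho^2\theta^{-1/2}\big).
\]
Hence $M\le C\alpha^{-1/2}|a|+C\alpha^{1/2}M$. Choosing $\alpha$ small, we get $M\le C|a|$. Together with (\ref{H}) and (\ref{vk}), this yields
\begin{equation}\label{second}
|D_\zeta D_xv^k|\le C\rho\,\theta^{-1/2},\qquad |D_\zeta(\mathcal Lv^k)|\le C\rho^2\theta^{-1/2}.
\end{equation}

$Step\ 3$. Estimate of $D_xw$.

We claim that
\begin{equation}\label{grad}
|D_xw|\le C\rho^2\varepsilon^{2/3}\theta^{-1/6}.
\end{equation}
Let $0<\tau\le\theta/2$. Since $\zeta_r$ is affine in its initial value, $|D_xP_rF|\le CP_r|D_\zeta F|$. By (\ref{duhamel}) and (\ref{second}),
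\[
|D_xv^k(t)-D_xP_\tau v^k(t+\tau)|\le C\rho^2\tau\theta^{-1/2}.
\]
Write $v^k=w+\psi$. By (\ref{w}) and (\ref{bismut}), $|D_xP_\tau w(t+\tau)|\le C\rho^2\varepsilon\tau^{-1/2}$.

The derivatives of the $x_1$-component of $\zeta_\tau$ with respect to the initial values of $x$ and $c$ are $O(\tau)$, and its $x$-component does not depend on $c$. Thus $D_xP_\tau\psi(t+\tau)$ differs from $P_\tau[D_x\psi(t+\tau)]$ by at most $C\tau$. By (\ref{second}), the values of the latter at $(\xi,c)$ and $(\xi,0)$ differ by at most $C\rho^2\tau\theta^{-1/2}$. Since $D_xw(t,\xi,c)=D_xv^k(t,\xi,c)-D_xv^k(t,\xi,0)$, we conclude that
\[
|D_xw|\le C\rho^2\big(\varepsilon\tau^{-1/2}+\tau\theta^{-1/2}\big).
\]
If $\theta\ge3\varepsilon$, the choice $\tau=\varepsilon^{2/3}\theta^{1/3}$ is allowed and proves (\ref{grad}).

If $\theta<3\varepsilon$, use (\ref{duhamel}) for $w$ with $\tau=\theta$. As $w(T,\cdot)=0$ and $|\mathcal Lw|\le C\rho$, (\ref{bismut}) gives $|D_xw|\le C\rho\,\theta^{1/2}\le C\rho\,\varepsilon^{2/3}\theta^{-1/6}$.

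$Step\ 4$. Decomposition of the residual.

Let $G:=\mathcal L\psi+H^k(t,\zeta,\psi,D_x\psi)$. Equation (\ref{vk}) at $(\xi,0)$ shows that
\[
G=H^k(t,\xi,c,\psi,D_x\psi)-H^k(t,\xi,0,\psi,D_x\psi)-\kappa c\cdot D_{x_1}\psi.
\]
So $G$ is smooth in $c$ and $|D_cG|\le C$. Equation (\ref{vk}) at $(\xi,c)$, with (\ref{H}), (\ref{w}) and (\ref{grad}), shows that
\begin{equation}\label{G1}
G=-\mathcal Lw+\Theta,\qquad |\Theta|\le C|w|+C\rho|D_xw|\le C\rho^3\varepsilon^{2/3}\theta^{-1/6}.
\end{equation}

Let $\Gamma_h$ be convolution in $c$ with the centered Gaussian density of covariance $hI$. Put $h:=\varepsilon^{2/3}$ and $\hat w:=\Gamma_hw$. For $t<T$, the derivatives of $w$ occurring in $\mathcal Lw$ have polynomial growth by (\ref{vk}), (\ref{lip}) and (\ref{second}), so they commute with $\Gamma_h$. The identity $\Gamma_h(c_jg)=c_j\Gamma_hg+h\,\partial_{c_j}\Gamma_hg$ and the heat equation give
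\[
\Gamma_h\mathcal Lw=\mathcal L\hat w-\kappa h\dv_c\Gamma_hD_{x_1}w,\qquad
G-\Gamma_hG=-\tfrac12\dv_c\int_0^h\Gamma_\tau D_cG\,d\tau.
\]
Therefore
\begin{equation}\label{G2}
G=-\big(\mathcal L+\tfrac12\Delta_c\big)\hat w+\dv_cF+\Gamma_h\Theta,
\end{equation}
where
\[
F:=\tfrac12D_c\hat w+\kappa h\,\Gamma_hD_{x_1}w-\tfrac12\int_0^h\Gamma_\tau D_cG\,d\tau.
\]
Both $F$ and $D_cF$ are continuous. By (\ref{lip}) and (\ref{w}),
\begin{equation}\label{F}
|D_c\hat w|+|F|\le C\rho^2(\varepsilon h^{-1/2}+h)\le C\rho^2\varepsilon^{2/3}.
\end{equation}
Up to constants, $\hat w$, $D_x\hat w$ and $\Gamma_h\Theta$ obey the same bounds as $w$, $D_xw$ and $\Theta$.

$Step\ 5$. The residual along a Brownian path.

Suppose that $X_s=\varphi$ and that $X-\varphi(0)$ is a Brownian motion on $[s,T]$. We show that for $2\le q<\infty$,
\begin{equation}\label{occupation}
\sup_{s\le t\le T}\Big\|\int_s^tG(r,\zeta(r))dr\Big\|_q\le C_{q,R}\big(m\varepsilon+\varepsilon^{2/3}\big).
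\end{equation}
By Fatou's lemma it suffices to consider $t<T$.

The interval $[s,t\wedge(s+\delta))$ consists of at most $m$ pieces on which $X_2$ is constant. On each of them we use (\ref{G1}) and It\^o's formula for $w$. The boundary terms contribute at most $C_{q,R}m\varepsilon$. The stochastic integrals add up to a single integral of $D_xw$. This integral and the integral of $\Theta$ contribute at most $C_{q,R}\varepsilon^{2/3}$, since $\theta^{-1/6}$ is square integrable.

If $t>s+\delta$, split $[s+\delta,t]$ into at most $2T/\delta+1$ intervals $[a,a']$ of length at most $\delta/2$. On each of them, apply It\^o's formula to $\hat w$ in the filtration of Lemma \ref{lem-davie}(i). Only one derivative in $x_1$ is needed, as $X_1$ has finite variation. We obtain
\[
\int_a^{a'}\big(\mathcal L+\tfrac12\Delta_c\big)\hat w\,dr=\hat w(r,\zeta(r))\Big|_a^{a'}-\int_a^{a'}D_x\hat w\cdot dB^1-\int_a^{a'}D_c\hat w\cdot(dB^2+\mu\,dr).
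\]
By (\ref{w}), (\ref{grad}) and (\ref{F}), the $L^q$ norm of this expression is at most $C_{q,R}\varepsilon^{2/3}$. The integral of $\dv_cF$ has the same bound by Lemma \ref{lem-davie}(ii) and (\ref{F}). So does the integral of $\Gamma_h\Theta$. Now (\ref{G2}) gives (\ref{occupation}).

$Step\ 6$. Change of measure and conclusion.

Fix any control, and write $b(r)$ for the drift along the delayed system. Gronwall's inequality gives
\[
|b(r)|\le C\Big(1+R+\sup_{s\le\tau\le T}|W(\tau)-W(s)|\Big).
\]
Hence $\E\exp(\alpha_0\int_s^T|b|^2dr)\le C_R$ for some $\alpha_0>0$ independent of the control, and Novikov's condition holds on all sufficiently short intervals. Put
\[
\mathcal D:=\exp\Big(\int_s^Tb\cdot dW+\frac12\int_s^T|b|^2dr\Big).
\]
Then $d\mathbb Q:=\mathcal D^{-1}d\mathbb P$ defines a probability measure under which $X-\varphi(0)$ is a Brownian motion. Choose $\alpha>0$ with $2\alpha^2+\alpha\le\alpha_0$. By the Cauchy-Schwarz inequality,
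\[
\E_{\mathbb Q}\mathcal D^{1+\alpha}=\E\,\mathcal D^\alpha\le\Big[\E\exp\Big((2\alpha^2+\alpha)\int_s^T|b|^2dr\Big)\Big]^{1/2}\le C_R.
\]
The integral in (\ref{occupation}) is a functional of $X$ alone. H\"older's inequality and (\ref{occupation}) under $\mathbb Q$, with $q=2(1+\alpha)/\alpha$, bound its $L^2(\mathbb P)$ norm by $C_R(m\varepsilon+\varepsilon^{2/3})$, uniformly in the control.

By (\ref{Hk}), the residual of $\psi$ in Lemma \ref{lem-ver} differs from $G$ by at most $o(1)\rho^2$. Moreover, $\Phi^k\to\Phi$ uniformly. That lemma therefore gives
\[
\|V(t,X_t)-v^k(t,\pi X_t,0)\|_2\le C_R\big(m\varepsilon_k+\varepsilon_k^{2/3}\big)+o(1).
\]
Letting $k\to\infty$ proves (\ref{add}). For constant $\varphi$, take $m=1$ and recall that $\Lambda\le C$.
\end{proof}

\noindent\textbf{Remark 5.1.} For Lipschitz $\varphi$, (\ref{add}) gives only the order $\Lambda^{1/2}$. This loss is real, since the delayed state carries no noise before time $s+\delta$. Take $n=1$, $T\le\delta$, $b=\Phi=0$, $\sigma=1$, $f=\ell\cos((t-c)/\ell)$ with $\ell$ small, and $\varphi(\tau)=\tau+\delta$. Then $|v|\le2\ell^2$ and $\Lambda\le4\ell^2$, while $V(0,\varphi)=\ell T$.

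\section{Optimality of the Exponents}

In this section $n=d=1$, $U=[-1,1]$ and $\Phi=0$, and $\ell\in(0,1/10]$ is a small parameter. We consider three families of data:
\begin{align*}
\mbox{(a)}\quad&b=0,&&\sigma=\sqrt{2(1+u/10)},&&f=\ell\cos\big((x-10c)/\ell\big);\\
\mbox{(b)}\quad&b=u,&&\sigma=\sqrt2,&&f=\ell\cos\big((x-10c)/\ell\big);\\
\mbox{(c)}\quad&b=1,&&\sigma=0,&&f=\ell\cos\big((x-c)/\ell\big),\quad\delta/\ell\in2\pi\mathbf N.
\end{align*}
They are smooth, independent of time, and satisfy \textbf{(H1)} with a constant $L$ independent of $\ell$. Family (a) is uniformly elliptic, and family (b) satisfies \textbf{(H2)}.

\begin{mythm}\label{thm-sharp}
Let $T>\delta$ and $\lambda\in\R$. Put $\alpha=1/3$ in case (a), $\alpha=2/3$ in case (b), and $\alpha=1/2$ in case (c). Then $\Lambda\to0$ as $\ell\to0$. Moreover, there is $c_0>0$ such that, for the initial path $\varphi\equiv0$ and all sufficiently small $\ell$,
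\[
V(0,\varphi)-v(0,\pi\varphi,0)\ge c_0\Lambda^\alpha>0.
\]
\end{mythm}

\begin{proof}
In case (c), direct integration gives $|v|\le2\ell^2$, so $\Lambda\le4\ell^2$. For the delayed system $X(t)-X_2(t)=t\wedge\delta$, so $V(0,\varphi)=\ell(T-\delta)$. This gives the first inequality.

We treat (a) and (b) together. Put $\gamma:=1/10$ in case (a) and $\gamma:=\ell$ in case (b). For a nonzero integer $j$, let $E_j(t):=\exp(\mathrm ijX(t)/\ell)$. Under any control,
\begin{equation}\label{Ej}
dE_j=\frac{j^2}{\ell^2}(\nu_j-1)E_j\,dt+dM_j,\qquad dM_j=\frac{\mathrm ij\sigma}{\ell}E_j\,dW,
\end{equation}
where $\nu_j=-\gamma u$ in case (a) and $\nu_j=\mathrm i\gamma u/j$ in case (b). In both cases $|\nu_j|\le\gamma\le1/10$ and $\sigma^2\le11/5$.

$Step\ 1$. Upper bound for $\Lambda$.

Let $g(\theta,x)$ be the infimum of $\E\int_0^\theta\ell\cos(X(t)/\ell)dt$ with $X(0)=x$. Then $v(t,x,x_1,c)=g(T-t,x-10c)$.

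Given $x,x'$, start from $x$ and use $u=0$ until the time $\tau$ at which $X$ first meets $x'+2\pi\ell\mathbf Z$. Then $\E\tau\le\pi^2\ell^2/2$. After $\tau$, use a control that is nearly optimal for $g(\theta,x')$, driven by $W(\tau+\cdot)-W(\tau)$. The running cost is periodic and bounded by $\ell$, so $g(\theta,x)\le g(\theta,x')+2\ell\,\E\tau$. Hence
\begin{equation}\label{Lam3}
\Lambda\le\pi^2\ell^3.
\end{equation}

$Step\ 2$. Upper bound for the frozen value.

Use the Lipschitz feedback $u=\cos(X/\ell)$ in case (a) and $u=\sin(X/\ell)$ in case (b). Then $\mathrm{Re}(\nu_1E_1)=-\frac\gamma2(1\pm\mathrm{Re}\,E_2)$, with the plus sign in case (a). By (\ref{Ej}),
\[
\Big|\E\int_0^\theta(1-\nu_j)E_j\,dt\Big|\le2\ell^2.
\]
Taking $j=2$ gives $|\E\int_0^\theta E_2\,dt|\le\gamma\theta+2\ell^2$. Taking $j=1$ then gives $g(\theta,x)\le-\frac9{20}\gamma\ell\theta+3\ell^3$ for every $x$. By dynamic programming at time $\delta$,
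\begin{equation}\label{frozen-up}
v(0,\pi\varphi,0)=g(T,0)\le g(\delta,0)-\tfrac9{20}\gamma\ell(T-\delta)+3\ell^3.
\end{equation}

$Step\ 3$. Lower bound for the true value.

Take any control in the delayed system. On $[0,\delta]$ we have $X_2=0$, so the expected cost there is at least $g(\delta,0)$. For $t\ge\delta$ the running cost is $\ell\,\mathrm{Re}(KE_1)$, where $K(t):=E_{-10}(t-\delta)$.

Let $[a,a']\subset[\delta,T]$ have length at most $\delta$, and put
\[
A(t):=\ell^{-2}\int_t^{a'}e^{-(r-t)/\ell^2}K(r)dr,\qquad t\in[a,a'].
\]
Because of the delay, $A(t)$ is $\mathcal F_a^0$-measurable. Also $|A|\le1$, $A(a')=0$ and $A'=(A-K)/\ell^2$. By (\ref{Ej}),
\[
d(AE_1)=\ell^{-2}(\nu_1A-K)E_1\,dt+A\,dM_1,
\]
and hence
\begin{equation}\label{block}
\Big|\E\int_a^{a'}KE_1\,dt\Big|\le\gamma\int_a^{a'}\E|A(t)|dt+\ell^2.
\end{equation}

To estimate $A$, write (\ref{Ej}) for $j=-10$ at time $r-\delta$ as
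\[
K\,dr=\nu K\,dr-\frac{\ell^2}{100}\,dK+\frac{\ell^2}{100}\,dM,
\]
where $\nu(r):=\nu_{-10}(r-\delta)$ and $M(r):=M_{-10}(r-\delta)$. The stochastic integrals are taken in the filtration $\{\mathcal F^0_{r-\delta}\}$. Insert this identity in the definition of $A(t)$. The first term has modulus at most $1/10$. The second has modulus at most $3/100$, because integration by parts gives
\[
\int_t^{a'}e^{-(r-t)/\ell^2}dK(r)=e^{-(a'-t)/\ell^2}K(a')-K(t)+A(t).
\]
By It\^o's isometry, the second moment of the third term is at most
\[
10^{-4}\cdot\frac{100}{\ell^2}\cdot\frac{11}5\cdot\frac{\ell^2}2=0.011.
\]
Therefore $\E|A(t)|\le0.13+\sqrt{0.011}<1/4$. Covering $[\delta,T]$ by at most $T/\delta$ such intervals and using (\ref{block}), we obtain
\begin{equation}\label{true-low}
V(0,\varphi)\ge g(\delta,0)-\tfrac14\gamma\ell(T-\delta)-\tfrac T\delta\ell^3.
\end{equation}

$Step\ 4$. Comparison.

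By (\ref{frozen-up}) and (\ref{true-low}),
\[
V(0,\varphi)-v(0,\pi\varphi,0)\ge\tfrac15\gamma\ell(T-\delta)-(3+T/\delta)\ell^3.
\]
For small $\ell$, the right-hand side is at least a positive multiple of $\ell$ in case (a), and of $\ell^2$ in case (b). Together with (\ref{Lam3}), this proves the first inequality of the theorem. In all three cases $V(0,\varphi)\ne v(0,\pi\varphi,0)$, so $\Lambda>0$ by Theorem \ref{thm-upper}.
\end{proof}

\noindent\textbf{Remark 6.1.} Both exponents in (\ref{two}) are optimal. For family (a), Theorems \ref{thm-lower} and \ref{thm-sharp} give $C\mathfrak d\ge c_0\Lambda^{1/3}$. For $b=\sigma=\Phi=0$ and $f=\ell c$, we have $\Lambda=\ell T$, and the choice $g=0$ in (\ref{dist}) gives $\mathfrak d\le\ell T$.

\vspace{1mm}
\noindent\textbf{Remark 6.2.} Multiplying $f$ in family (a) by $\ell^{k-1}$ multiplies $V$, $v$ and $\Lambda$ by the same factor. The derivatives of the data up to order $k$ are then bounded uniformly in $\ell$, and the error is at least a multiple of $\Lambda^{k/(k+2)}$. Thus bounds on finitely many derivatives of the data cannot give an estimate that is linear in $\Lambda$.

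\section{Concluding Remarks}

The assumption in \cite{MS} that the solution to the finite dimensional HJB equation is independent of $x_2$ has a quantitative counterpart. Under \textbf{(H1)}, the size $\Lambda$ of this dependence bounds the distance $\mathfrak d$ of the value function from finite dimensional form on both sides, as in (\ref{two}). For constant initial paths and $T>\delta$, the optimal error exponent is $1/3$ in general, $1/2$ without noise, and $2/3$ for a constant invertible diffusion coefficient.

Two questions are not settled here. For uniformly elliptic diffusion coefficients that depend on the state but not on the control, our results place the optimal exponent between $1/3$ and $2/3$. For general data with $k\ge2$ bounded derivatives, they place it between $1/3$ and $k/(k+2)$.

\end{document}
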